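# Distribution-free two-sample tests for high dimensional data with heavy tails and strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several exactly distribution-free two-sample tests are known to be consistent when the sample sizes are fixed and the dimension $d$ grows. The proofs need the inter-point distances to concentrate, and this fails for multivariate $t$ distributions as well as for data driven by common factors. In this article, we construct a distribution-free test that remains consistent when both features are present. It needs no moment conditions and no knowledge of the number, the directions or the strengths of the factors. With $n$ observations in all, it tolerates $k$ continuously distributed factors whenever $\binom{n-k}{2}\ge n+2$, that is, about $n-\sqrt{2n}$ of them. We show that this bound is exact. Consider the multivariate $t$ model with $k$ factors of strength $d$ and a location shift $\boldsymbol\delta$ orthogonal to them, where $\|\boldsymbol\delta\|^2=O(d)$. At the usual levels, a consistent distribution-free test exists there if and only if $\binom{n-k}{2}\ge n+2$ and $\|\boldsymbol\delta\|^2/\sqrt d\to\infty$. For $n$ matched pairs, exactly one more factor can be tolerated.

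**Keywords :** Factor model, High dimension low sample size, Ledermann bound, Multivariate $t$ distribution, Permutation test, Semi-algebraic set.

## 1 Introduction : two-sample tests when only the dimension grows

Let $\mathbf x_1,\ldots,\mathbf x_{n_1}$ and $\mathbf y_1,\ldots,\mathbf y_{n_2}$ be independent random samples from absolutely continuous distributions $F$ and $G$ on $R^d$, where $n_1,n_2\ge2$ and $n=n_1+n_2$. A test of $H_0:F=G$ is called *distribution-free* if its rejection probability equals the nominal level $\alpha$ whenever $F=G$. It is called *consistent* if its power tends to 1 as $d\to\infty$ with $n_1$ and $n_2$ fixed.

Ghosh and Biswas (2016) obtained such tests by training a linear classifier, for example a support vector machine (SVM), on subsamples of sizes $m_1$ and $m_2$, and ranking the projections of the remaining observations. Their Theorem 3.1 gives consistency for $\alpha>1/\binom{n-m_1-m_2}{n_1-m_1}$ under the following assumptions of Hall, Marron and Neeman (2005). Here $\boldsymbol\mu_1,\boldsymbol\mu_2$ are the means and $\Sigma_1,\Sigma_2$ are the dispersion matrices.

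(A1) The coordinates have uniformly bounded fourth moments.

(A2) The squared coordinate differences of two observations form a $\rho$-mixing sequence.

(A3) $\mathrm{tr}(\Sigma_1)/d$, $\mathrm{tr}(\Sigma_2)/d$ and $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2/d$ have positive finite limits.

Biswas, Mukhopadhyay and Ghosh (2014) proved a similar theorem for a run test. Recently, Ghosh, Sherkar, Banerjee and Ghosh (2026) gave a distribution-free test for which, with $m$-dependent coordinates, it is enough that $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2/\sqrt d\to\infty$. All these results rest on the concentration of inter-point distances. So they exclude every multivariate $t$ distribution, and even normal distributions with equicorrelated coordinates.

The two difficulties have mostly been studied separately. Chakraborty and Chaudhuri (2017) analysed asymptotic tests for randomly scaled mixing sequences, which have no factors. Aoshima and Yata (2018) removed strong factors, but with growing sample sizes. For fixed sample sizes, Chang, Ahn and Jung (2021) and Kim, Ahn and Jung (2022) obtained perfect classification in the presence of factors. They need a squared shift of order $d$, and moment and mixing conditions that make the lengths of the residuals concentrate. The work closest to ours is that of Wang (2026), who handles factors and unequal scales together for paired data, using off-diagonal inner products and sign changes. It gives the limiting local power, which we do not study. However, it needs $n\to\infty$, bounded scales, sub-Gaussian residuals and $o(\sqrt{n/\log n})$ factors.

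Here we keep $n$ fixed, assume neither moments nor mixing, and find the exact number of factors that a distribution-free test can tolerate. This number is
$$r_n=\max\Big\{r\le n:\binom{n-r}{2}\ge n+2\Big\}=n-\Big\lceil\frac{1+\sqrt{8n+17}}{2}\Big\rceil .$$
For $n=10,20,40$ and $100$, it equals $4,12,30$ and $85$. Theorem 3.1 gives one test that is consistent with up to $r_n$ factors, and its case of no factors already covers all the alternatives and levels in the theorem of Ghosh and Biswas. Theorem 3.3 shows that no distribution-free test can improve on the number of factors or on the order of the shift. The dimension count behind $r_n$ is a variant of the bound of Ledermann (1937) in factor analysis (see also Drton, Sturmfels and Sullivant, 2007), with the observations in the role of the variables.

## 2 Construction of a distribution-free test based on inner products

Write $\mathbf w_1,\ldots,\mathbf w_n$ for the pooled sample, with the $\mathbf x$'s first, and let $W=(\mathbf w_i'\mathbf w_l)$ be the $n\times n$ matrix of inner products. Think of each observation as the sum of a location, some factors and a residual. In high dimension, different residuals are nearly orthogonal, so they mainly affect the diagonal of $W$. For heavy tailed data, this effect is large and random. A common translation of the data adds to $W$ a matrix of the form $\mathbf 1\mathbf g'+\mathbf g\mathbf 1'$. We discard both effects.

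Give the symmetric $n\times n$ matrices the Frobenius inner product. Let $\mathcal E$ be the subspace of those with zero diagonal and zero row sums, so that $\dim\mathcal E=\binom n2-n$. Let $\pi$ be the orthogonal projection on $\mathcal E$, which is the U-centering of Székely and Rizzo (2014). Its kernel consists of the matrices $D+\mathbf 1\mathbf g'+\mathbf g\mathbf 1'$ with $D$ diagonal.

By a *partition* we mean an unordered pair $\{A,A^c\}$ with $A\subset\{1,\ldots,n\}$ and $|A|=n_1$, and we denote it simply by $A$. The number $N$ of partitions is $\binom n{n_1}$ if $n_1\ne n_2$, and half of that otherwise. The true partition is $A_0=\{1,\ldots,n_1\}$. With $\mathbf 1_A$ the indicator vector of $A$, put $K_A=\pi(\mathbf 1_A\mathbf 1_A')=\pi(\mathbf 1_{A^c}\mathbf 1_{A^c}')$. For $r\ge0$, define
$$\mathcal V_r(A)=\{\pi(ZZ')+tK_A:\ Z\in R^{n\times r},\ t\in R\},\qquad T_r(A)=\mathrm{dist}\big(\pi W,\mathcal V_r(A)\big).$$
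Thus $T_r(A)$ is the error left when the inner products are explained by $r$ factors and a shift between $A$ and $A^c$. Fitting only the off-diagonal entries is the idea of the minres method of Harman and Jones (1966). For $r=0$, minimizing $T_r(A)$ amounts to maximizing the absolute value of the statistic of Chen and Qin (2010).

Small changes of the factor scores $Z$ move $\pi(ZZ')$ along the subspace
$$\mathcal L(Z)=\{\pi(ZX'+XZ'):\ X\in R^{n\times r}\},$$
which is $\{0\}$ if $r=0$. The next result says when two partitions can be told apart modulo such changes. Put $c_r=\max\{0,\binom{n-r}2-n\}$ for $r\le n-2$, and $c_r=0$ for larger $r$. Note that $c_r\ge2$ if and only if $r\le r_n$.

**PROPOSITION 2.1.** *There is an open set $\Omega_r\subset R^{n\times r}$, whose complement has Lebesgue measure zero, such that the following hold for every $Z\in\Omega_r$.*

*(a) $\mathcal L(Z)$ has codimension $c_r$ in $\mathcal E$.*

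*(b) If $c_r\ge1$, no $K_A$ belongs to $\mathcal L(Z)$.*

*(c) If $c_r\ge2$, then $K_A$ and $K_B$ are linearly independent modulo $\mathcal L(Z)$ for any two distinct partitions $A$ and $B$.*

PROOF. A matrix whose entries are polynomials in $Z$ attains its largest rank on an open set with null complement. Let $\Omega_r$ be the set on which the rank of $[\mathbf 1,Z]$ and the dimensions of all the spaces $\mathcal L(Z)$, $\mathcal L(Z)+\mathrm{span}(K_A)$ and $\mathcal L(Z)+\mathrm{span}(K_A,K_B)$ are maximal. These dimensions are constant on $\Omega_r$. Since $\Omega_r$ is invariant under permutations of the rows, they do not change when the same permutation is applied to $A$ and $B$.

(a) If $r\ge n-1$, the columns of $[\mathbf 1,Z]$ span $R^n$, and $\mathcal L(Z)=\mathcal E$. Otherwise, put $p=n-1-r$ and take any $Z$ for which $[\mathbf 1,Z]$ has full column rank. Let $V=[\mathbf v_1,\ldots,\mathbf v_n]$ be a $p\times n$ matrix whose kernel is the column space of $[\mathbf 1,Z]$. The map $S\mapsto VSV'$ is onto the symmetric $p\times p$ matrices. Its kernel consists of the matrices $\mathbf 1\mathbf g'+\mathbf g\mathbf 1'+ZX'+XZ'$, and it maps the diagonal matrices onto the span of the $\mathbf v_i\mathbf v_i'$. Hence
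$$\mathrm{codim}\,\mathcal L(Z)=\binom{p+1}2-\dim\mathrm{span}\{\mathbf v_i\mathbf v_i':i\le n\}\ \ge\ c_r .$$
Any $n$ vectors that span $R^p$ and sum to zero arise from some $Z$, so it remains to find such vectors giving equality.

Matrices of the form $\mathbf u\mathbf u'$ span all symmetric matrices. So, starting from a basis of $R^p$, we can choose $\mathbf u_1,\ldots,\mathbf u_{n-1}$ such that the $\mathbf u_i\mathbf u_i'$ span a space of dimension $\min\{n-1,\binom{p+1}2\}$. The vectors $\mathbf v=\sum t_i\mathbf u_i$ with all $t_i\neq0$ are dense in $R^p$. Choose one of them, with $\mathbf v\mathbf v'$ outside that space if the space is proper. Then $\mathbf v_i=t_i\mathbf u_i$ $(i<n)$ and $\mathbf v_n=-\mathbf v$ give equality.

(b) We first show that the $K_A$ span $\mathcal E$. Let $S\in\mathcal E$ satisfy $\mathbf 1_A'S\mathbf 1_A=0$ for all $A$. For distinct $i,i',l,l'$, consider the four sets $A$ made of one of $i,i'$, one of $l,l'$, and $n_1-2$ other fixed indices. The alternating sum of the four equations gives $S_{il}-S_{i'l}=S_{il'}-S_{i'l'}$. So $S_{il}-S_{i'l}$ is the same for all $l\notin\{i,i'\}$. Its sum over these $l$ is $-S_{ii'}+S_{i'i}=0$, so it vanishes. The off-diagonal entries of each column are therefore equal, and as they sum to zero, $S=0$.

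If one $K_A$ belonged to $\mathcal L(Z)$, then by permutation invariance all would, and we would have $c_r=0$.

(c) Write $A\sim B$ if $K_A$ and $K_B$ are dependent modulo $\mathcal L(Z)$. By (b), this is an equivalence relation, and it is invariant under permutations. Suppose that $A\sim B$ for two distinct partitions. Some side of $A$ contains an index $i\in B$ and an index $l\notin B$. The transposition of $i$ and $l$ fixes $A$ and carries $B$ to $B'=(B\setminus\{i\})\cup\{l\}$. Hence $B\sim A\sim B'$. By invariance, any two sets that differ by one exchange are equivalent, and so all partitions are equivalent. As the $K_A$ span $\mathcal E$, this forces $c_r\le1$. ∎

### 2.1 Adaptation to the unknown number of factors

For each order $r=0,1,\ldots,r_n$, arrange the $N$ partitions by increasing values of $T_r$. Ties are broken by independent uniform marks attached to the partitions. Merge these arrangements into one list as follows. First write down the best partitions of orders $0,1,\ldots,r_n$, then the second best ones in the same order, and so on, skipping any partition that has already appeared.

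Our statistic is the position $J$ of $A_0$ in this list. With $U$ an independent uniform variable on $(0,1)$, we reject $H_0$ when $(J-U)/N\le\alpha$. The test function is therefore
$$\phi_\alpha=\min\{1,\,[\alpha N-J+1]_+\}.$$

**THEOREM 2.2.** *If $F=G$, then $J$ is uniform on $\{1,\ldots,N\}$. Hence the P-value $(J-U)/N$ is uniform on $(0,1)$, and $\phi_\alpha$ is distribution-free.*

PROOF. The list is built without the sample labels, and permuting the observations and the marks permutes the partitions in it correspondingly. Under $H_0$, such a permutation does not change their joint distribution. So all $N$ partitions have the same probability of occupying a given position, and exactly one of them occupies it. ∎

## 3 Power properties of the test under heavy tails and strong dependence

We first give conditions for consistency, and then show that they cannot be improved.

### 3.1 Consistency for fixed sample sizes

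Fix $k\ge0$. For each $d$, decompose the observations as
$$\mathbf w_i=\boldsymbol\mu_{(i)}+\sum_{j=1}^k\sigma_jf_{ij}\mathbf e_j+\boldsymbol\epsilon_i .\tag{1}$$
Here $\boldsymbol\mu_{(i)}$ is a location vector, equal to $\boldsymbol\mu_1$ in the first sample and to $\boldsymbol\mu_2$ in the second. The vectors $\mathbf e_1,\ldots,\mathbf e_k$ are orthonormal, each $\boldsymbol\epsilon_i$ is orthogonal to them, and $\sigma_1\ge\cdots\ge\sigma_k>0$. The locations, directions and scales are non-random and may vary with $d$ in any manner. Let $\boldsymbol\delta$ be the component of $\boldsymbol\mu_1-\boldsymbol\mu_2$ orthogonal to $\mathbf e_1,\ldots,\mathbf e_k$. In place of (A1)-(A3), we assume the following as $d\to\infty$.

(B1) *$\boldsymbol\delta\ne\mathbf 0$, and $\boldsymbol\epsilon_i'\boldsymbol\epsilon_l$ $(i\ne l)$ and $\boldsymbol\epsilon_i'\boldsymbol\delta$ are $o_P(\|\boldsymbol\delta\|^2)$.*

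(B2) *The vector $\mathbf f_i=(f_{i1},\ldots,f_{ik})'$ has a density $p_i$, and $\|\mathbf f_i\|$ and $p_i(\mathbf f_i)$ are bounded in probability.*

Condition (B2) is void if $k=0$. It holds whenever the factor scores in each sample have an absolutely continuous distribution that does not depend on $d$. Nothing is assumed about moments, about the lengths of the residuals, or about the dependence between $\mathbf f_i$ and $\boldsymbol\epsilon_i$.

**THEOREM 3.1.** *Assume (B1) and (B2) with $k\le r_n$, and let $\alpha\ge(k+1)/N$. Then the power of $\phi_\alpha$ tends to 1 as $d\to\infty$.*

PROOF. It is enough to show that every subsequence has a further subsequence along which the power tends to 1. The test is translation invariant, so take $\boldsymbol\mu_2=\mathbf 0$ and write $\boldsymbol\mu_1=\sum_{j\le k}\theta_j\mathbf e_j+\boldsymbol\delta$. Put $\sigma_{k+1}=0$ and
$$s_r=\|\boldsymbol\delta\|^2+\sum_{r<j\le k}\theta_j^2,\qquad 0\le r\le k .$$
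Pass to a subsequence along which all the ratios $\sigma_{r+1}^2/s_r$ converge in $[0,\infty]$. From now on, let $r$ be the smallest index for which the limit is 0. Then
$$\theta_j^2+s_r\le s_{j-1}=O(\sigma_j^2)\ \text{ for } j\le r,\qquad \sigma_j^2=o(s_r)\ \text{ for } j>r.\tag{2}$$

Let $\mathbf a=\mathbf 1_{A_0}$ and $\mathbf z_j=(f_{1j},\ldots,f_{nj})'+(\theta_j/\sigma_j)\mathbf a$. By (1),
$$W=\sum_{j\le k}\sigma_j^2\mathbf z_j\mathbf z_j'+\big((a_i\boldsymbol\delta+\boldsymbol\epsilon_i)'(a_l\boldsymbol\delta+\boldsymbol\epsilon_l)\big)_{i,l}.$$
For $j>r$, (2) and (B2) give $\sigma_j^2\mathbf z_j\mathbf z_j'=\theta_j^2\mathbf a\mathbf a'+o_P(s_r)$. By (B1), the last matrix equals $\|\boldsymbol\delta\|^2\mathbf a\mathbf a'+o_P(s_r)$ off the diagonal. Put $Z=[\mathbf z_1,\ldots,\mathbf z_r]$ and $\kappa_j=s_r/\sigma_j^2$. Since $\pi$ annihilates diagonal matrices,
$$\frac{\pi W}{s_r}=M(Z,\boldsymbol\kappa)+o_P(1),\qquad\text{where}\quad M(Z,\boldsymbol\kappa)=\sum_{j\le r}\kappa_j^{-1}\pi(\mathbf z_j\mathbf z_j')+K_{A_0}.\tag{3}$$
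Each $\mathcal V_r(A)$ is a cone, and $M(Z,\boldsymbol\kappa)\in\mathcal V_r(A_0)$. Hence $T_r(A_0)/s_r\to0$ in probability.

Now let $B$ be any other partition. We claim that $\mathrm{dist}(M(Z,\boldsymbol\kappa),\mathcal V_r(B))$ is bounded away from 0 in probability. For $r=0$, this is Proposition 2.1(c). For $r\ge1$, let $\mathcal S(\varepsilon,\boldsymbol\kappa)$ be the set of matrices $Z$ for which this distance is less than $\varepsilon$. By (2), the numbers $\kappa_j$ and $\theta_j/\sigma_j$ $(j\le r)$ are bounded. So, for each $L>0$, there is a bounded set $\mathcal D_L$, not depending on $d$, such that
$$P\{Z\in\mathcal S(\varepsilon,\boldsymbol\kappa)\}\le P\Big\{\max_i\big(\|\mathbf f_i\|+p_i(\mathbf f_i)\big)>L\Big\}+L^n(2L)^{n(k-r)}\,\big|\mathcal S(\varepsilon,\boldsymbol\kappa)\cap\mathcal D_L\big| ,$$
where $|\cdot|$ denotes Lebesgue measure. The first term is small for large $L$, by (B2). For fixed $L$, the second tends to 0 as $\varepsilon\to0$, uniformly in $d$, by Lemma 1 (see Appendix). This proves the claim.

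By (3), $T_r(B)/s_r$ is bounded away from 0 in probability. So, with probability tending to 1, $A_0$ is the unique minimizer of $T_r$. On that event, $J\le r+1\le\alpha N$, and $\phi_\alpha=1$. ∎

The condition on $\alpha$ is mild. For $\alpha=0.05$, it holds for every $k\le r_n$ as soon as $n_1,n_2\ge5$. Two special cases of the theorem are given below.

**COROLLARY 3.2.** *The power of $\phi_\alpha$ tends to 1 in each of the following situations.*

*(a) Second moments are finite, $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^4/\mathrm{tr}(\Sigma_1^2+\Sigma_2^2)\to\infty$, and $\alpha\ge1/N$. This is so under the hypotheses of Theorem 3.1 of Ghosh and Biswas (2016).*

*(b) $\mathbf w_i=\boldsymbol\mu_{(i)}+R_i\Sigma^{1/2}\mathbf g_i$, where $\mathbf g_i$ is standard normal, and $R_i>0$ is independent of $\mathbf g_i$ and has a distribution not depending on $d$. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d>0$ and orthonormal eigenvectors $\mathbf e_j$. For some $k\le r_n$ with $\alpha\ge(k+1)/N$,*
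$$\sum_{j>k}\{\mathbf e_j'(\boldsymbol\mu_1-\boldsymbol\mu_2)\}^2\Big/\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}\to\infty .$$

PROOF. (a) Take $k=0$ and $\tau^2=\mathrm{tr}(\Sigma_1^2+\Sigma_2^2)$. Then $E(\boldsymbol\epsilon_i'\boldsymbol\epsilon_l)^2\le\tau^2$ and $E(\boldsymbol\epsilon_i'\boldsymbol\delta)^2\le\tau\|\boldsymbol\delta\|^2$, which gives (B1).

Under (A1) and (A2), $Var\|\mathbf x_1-\mathbf x_2\|^2=o(d^2)$. For four independent observations from $F$,
$$2(\mathbf x_1-\mathbf x_2)'(\mathbf x_3-\mathbf x_4)=\|\mathbf x_1-\mathbf x_4\|^2+\|\mathbf x_2-\mathbf x_3\|^2-\|\mathbf x_1-\mathbf x_3\|^2-\|\mathbf x_2-\mathbf x_4\|^2,$$
and the left side has variance $16\,\mathrm{tr}(\Sigma_1^2)$. So $\mathrm{tr}(\Sigma_1^2)=o(d^2)$, and likewise for $\Sigma_2$. With (A3), this gives the required divergence. Also, $\binom{n-m_1-m_2}{n_1-m_1}\le\binom{n-1}{n_1-1}\le N$, so their condition on $\alpha$ implies ours.

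(b) Take $\sigma_j^2=\lambda_j$ and $\tau^2=\sum_{j>k}\lambda_j^2$. The distribution of $\mathbf f_i$ is absolutely continuous and does not depend on $d$. Moreover, $\boldsymbol\epsilon_i'\boldsymbol\epsilon_l=O_P(\tau)$ and $\boldsymbol\epsilon_i'\boldsymbol\delta=O_P(\tau^{1/2}\|\boldsymbol\delta\|)$. ∎

Part (b) covers normal, Cauchy and all other multivariate $t$ distributions, and it needs no gap in the spectrum.

A change of test is needed for such a result. Take normal data $\mathbf w_i=\boldsymbol\mu_{(i)}+f_i\mathbf 1+\mathbf g_i$ with dispersion $\Sigma=I+\mathbf 1\mathbf 1'$, and a shift $\boldsymbol\delta\perp\mathbf 1$ with $\sqrt d\ll\|\boldsymbol\delta\|^2\ll d$. The divergence in part (b) holds with $k=1$. The hard margin SVM direction is $\widehat{\boldsymbol\beta}=\sum t_i\mathbf w_i$, where $\mathbf t$ minimizes $\|\sum t_i\mathbf w_i\|^2$ over differences of probability vectors on the two training subsamples. Divided by $d$, this criterion converges to $\|\mathbf t\|^2+(\sum t_if_i)^2$. If $\sum t_if_i$ vanished at the minimizer of this limit, that point would also minimize $\|\mathbf t\|^2$. The two training means of the $f_i$ would then be equal, which has probability zero. So $\widehat{\boldsymbol\beta}'\Sigma\widehat{\boldsymbol\beta}$ is of order $d^2$, while $\widehat{\boldsymbol\beta}'\boldsymbol\delta=o_P(d)$. The power of a rank test on the held-out projections therefore tends to $\alpha$.

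### 3.2 Optimality among all distribution-free tests

Fix a positive continuous density $h$ on $(0,\infty)$. For $\Delta_d>0$ and $b>1$, let $\mathcal F_d$ be the set of all pairs $(F,G)$ of the form in Corollary 3.2(b) such that

- the $R_i$ have density $h$;
- $\Sigma$ has the eigenvalue $d$ with multiplicity $k$, and the eigenvalue 1 with multiplicity $d-k$;
- $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$ lies in the second eigenspace, and $\Delta_d\le\|\boldsymbol\delta\|^2\le b\Delta_d$.

A suitable $h$ gives the $t$ distribution with any prescribed degrees of freedom. The tests in part (b) below may depend on $h$, $k$ and $\Delta_d$, and they need not have any invariance property.

**THEOREM 3.3.** *There is a constant $b>1$, depending only on $n_1,n_2$ and $k$, such that the following hold for every positive sequence $\Delta_d=O(d)$.*

*(a) If $k\le r_n$ and $\Delta_d/\sqrt d\to\infty$, the minimum power of $\phi_\alpha$ over $\mathcal F_d$ tends to 1 for every $\alpha\ge(k+1)/N$.*

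*(b) If $k>r_n$, or if $\Delta_d/\sqrt d$ does not tend to infinity, then no sequence of distribution-free tests of level $\alpha<1/2$ has minimum power over $\mathcal F_d$ tending to 1.*

PROOF. Part (a) follows by applying Corollary 3.2(b) to an arbitrary sequence of members of $\mathcal F_d$. For (b), let $\psi=\psi_d$ be a distribution-free test, and let $\beta_d$ be the supremum of its type II error over $\mathcal F_d$.

Suppose first that $\Delta_d=O(\sqrt d)$ along a subsequence. We use the standard prior with random signs (see Ingster and Suslina, 2003). Fix $\Sigma$, take $\boldsymbol\mu_2=\mathbf 0$, and give $\boldsymbol\delta$ independent coordinates $\pm\{\Delta_d/(d-k)\}^{1/2}$ in the second eigenspace. Even if the $R_i$ are observed, the likelihood ratio against $\boldsymbol\delta=\mathbf 0$ is
$$\Lambda=\prod_{j>k}e^{-t^2/2}\cosh(t\gamma_j),\qquad t^2=\frac{\Delta_d}{d-k}\sum_{i\le n_1}R_i^{-2}=O_P(d^{-1/2}).$$
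Under $H_0$ and given the $R_i$, the $\gamma_j$ are independent standard normal variables. As $\log\cosh x\ge x^2/2-x^4/12$, the variable $\log\Lambda$ is bounded below in probability under $H_0$. For every $\eta>0$,
$$\beta_d\ge E_{H_0}\{(1-\psi)\Lambda\}\ge\eta\{1-\alpha-P_{H_0}(\Lambda<\eta)\}.$$
So $\beta_d$ stays away from 0 along the subsequence.

Now let $k>r_n$ and $\Delta_d/\sqrt d\to\infty$, so that $c_k\le1$. We show that many labelings of the data have a common component.

*Step 1 : two reductions.* Both $H_0$ and $\mathcal F_d$ are invariant under the amenable group of rigid motions of $R^d$. The Hunt-Stein theorem (Lehmann and Romano, 2005, Sections 6.5 and 8.5) provides an invariant test whose power at any pair lies between the infimum and the supremum of the power of $\psi$ over the orbit of that pair. This test is again distribution-free. So we may assume that $\psi$ depends only on
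$$C=HWH/d,\qquad H=I-\mathbf 1\mathbf 1'/n .$$
The matrix $C$ lies in the space $\mathcal C$ of symmetric matrices with zero row sums.

Next, the average of $\psi$ over the $n!$ orderings of the pooled sample equals $\alpha$ almost everywhere (Lehmann and Stein, 1949). To see this, apply the identity $E\psi=\alpha$ to mixtures $F=G=\sum_{i\le n}t_iF_i$ of arbitrary absolutely continuous distributions, and compare the coefficients of $t_1\cdots t_n$.

*Step 2 : the distribution of $C$.* For a set $B$ of size $n_1$, let the observations with indices in $B$ come from $F$ and the others from $G$. Take $\|\boldsymbol\delta\|^2=s\Delta_d$, with $s$ uniform on $(1,b)$, and call the resulting distribution of $C$ by the name $Q_B$. We can write
$$\mathbf w_i=\boldsymbol\mu_2+\sqrt{s\Delta_d}\,\mathbf 1_B(i)\,\mathbf e_{k+1}+\sqrt d\sum_{j\le k}Z_{ij}\mathbf e_j+R_i\boldsymbol\zeta_i,$$
where the $\boldsymbol\zeta_i$ are standard normal in the second eigenspace. Put $D=\mathrm{diag}(R_i)$. The pair $(Z,D)$ has a positive continuous density that does not depend on $d$, and $(Z,D)$, $s$ and the $\boldsymbol\zeta_i$ are independent. Direct calculation gives
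$$C=\Theta(Z,D)+\frac{\Delta_d}{d}(sL_B+E_B),\qquad\Theta(Z,D)=H(ZZ'+D^2)H,\qquad L_B=H\mathbf 1_B\mathbf 1_B'H,$$
$$E_B=H\{D\,\Xi\,D+\sqrt s\,(\mathbf 1_B\mathbf u'D+D\mathbf u\mathbf 1_B')\}H .$$
Here $\Xi=\{(\boldsymbol\zeta_i'\boldsymbol\zeta_l)-dI\}/\Delta_d$ and $u_i=\boldsymbol\zeta_i'\mathbf e_{k+1}/\sqrt{\Delta_d}$, and both tend to 0 in probability.

For a large constant $q$ to be chosen, put $\omega=(Z,D)/q$, $\widetilde C=C/q^2$ and $\kappa=\Delta_d/(q^2d)$. Then
$$\widetilde C=\Theta(\omega)+\kappa(sL_B+E_B).\tag{4}$$
By taking $q$ large, we can make $\kappa$ as small as we like for all $d$. For fixed $q$, the function $E_B$ of $(\omega,s)$ tends to 0 in probability, in the $C^1$ norm on compact sets.

*Step 3 : a common regular value.* Fix $\omega_0=(Z_0,I)$ with $Z_0\in\Omega_k$. The map $\pi$ carries $\mathcal C$ onto $\mathcal E$, and $\pi(HSH)=\pi S$ for every symmetric $S$. Its kernel in $\mathcal C$ consists of the matrices $HSH$ with $S$ diagonal. So the derivative of $\Theta$ at a point $(Z,D)$ near $\omega_0$ has range $\{S\in\mathcal C:\pi S\in\mathcal L(Z)\}$. By Proposition 2.1(a), this range has codimension $c_k$.

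If $c_k=0$, take $b=2$, call every $B$ *good*, and put $\chi(\widetilde C)=\widetilde C$. When $\kappa$ and $E_B$ are small, (4) shows that the map $(\omega,s)\mapsto\chi(\widetilde C)$ is $C^1$-close to $\Gamma_B(\omega,s)=\Theta(\omega)$. At $(\omega_0,3/2)$, the map $\Gamma_B$ has a surjective derivative and a value that does not depend on $B$.

If $c_k=1$, the constant rank theorem gives smooth coordinates $(\chi_1,\chi_2)$ on $\mathcal C$ near $\Theta(\omega_0)$, with $\chi_2$ real valued, such that near $\omega_0$ we have $\chi_2\circ\Theta=0$ and $\chi_1\circ\Theta$ has a surjective derivative. Put $\ell_B(\omega)=\langle\nabla\chi_2(\Theta(\omega)),L_B\rangle$. By Proposition 2.1(b), $\ell_B(\omega_0)\ne0$ for all $B$. After multiplying $\chi_2$ by a non-zero constant, we have $0<\ell_B(\omega_0)<1$ for at least half of the sets $B$. Call these sets *good*, and choose $b$ larger than $1/\ell_B(\omega_0)$ for all of them. Put $\chi(\widetilde C)=(\chi_1(\widetilde C),\chi_2(\widetilde C)/\kappa)$. By (4),
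$$\frac{\chi_2(\widetilde C)}{\kappa}=\int_0^1\big\langle\nabla\chi_2\big(\Theta(\omega)+t\kappa(sL_B+E_B)\big),\,sL_B+E_B\big\rangle\,dt .$$
So, when $\kappa$ and $E_B$ are small, the map $(\omega,s)\mapsto\chi(\widetilde C)$ is $C^1$-close, for $\omega$ near $\omega_0$, to
$$\Gamma_B(\omega,s)=\big(\chi_1(\Theta(\omega)),\ s\,\ell_B(\omega)\big).$$
For good $B$, this map has a surjective derivative at $(\omega_0,1/\ell_B(\omega_0))$, and its value there is $(\chi_1(\Theta(\omega_0)),1)$. Again, this value does not depend on $B$.

*Step 4 : conclusion.* In either case, apply Lemma 2 (see Appendix) to each good $\Gamma_B$. Choose $q$ so large that the closeness required there holds with probability tending to 1, and condition on the $\boldsymbol\zeta_i$. The density of $(\omega,s)$ is bounded below on the balls given by the lemma. Hence, for all large $d$ and all good $B$, the distribution of $\chi(\widetilde C)$ dominates a fixed positive multiple of Lebesgue measure on a fixed ball. The map $\chi$ is one-to-one and does not depend on $B$. So there is a measure $\nu_d$, with total mass $v>0$ not depending on $d$, such that $\nu_d\le Q_B$ for every good $B$.

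Consider an ordering of the pooled sample that lists a good set $B$ first, and let $\psi^*$ be $\psi$ applied to the reordered data. Then
$$\int(1-\psi^*)\,d\nu_d\le\int(1-\psi^*)\,dQ_B\le\beta_d .$$
At least half of all orderings are of this kind. Integrating the identity of Step 1 with respect to $\nu_d$, we get $\alpha v\ge(v-\beta_d)/2$. Thus $\beta_d\ge(1-2\alpha)v>0$ for all large $d$. ∎

In terms of the sample size, the theorem says that $k$ factors can be overcome exactly when $n\ge k+(3+\sqrt{8k+25})/2$. Above this threshold, a squared shift slightly larger than $\sqrt d$ is detected. Below it, even $\Delta_d$ equal to an arbitrarily large multiple of $d$ is not enough.

## 4 Exact number of tolerable factors for matched pair data

For $n\ge5$ matched pairs, put $\mathbf w_i=\mathbf x_i-\mathbf y_i$, and assume that these differences have a density. The null hypothesis now says that this density is symmetric about $\mathbf 0$. Let $\mathcal E$ be the space of symmetric matrices with zero diagonal, and let $\pi$ delete the diagonal. Replace the partitions by the $N=2^{n-1}$ vectors $\mathbf a\in\{-1,1\}^n$, taken up to sign. Put $K_{\mathbf a}=\pi(\mathbf a\mathbf a')$, and let $\mathbf 1$ play the role of $A_0$. Define $\phi_\alpha$ as in Section 2.1, using the orders $0,\ldots,r_n+1$. In (1), (B1) and the definition of $\mathcal F_d$, a single location $\boldsymbol\mu$ replaces both $\boldsymbol\mu_{(i)}$ and $\boldsymbol\mu_1-\boldsymbol\mu_2$.

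**THEOREM 4.1.** *For matched pair data, $\phi_\alpha$ is distribution-free, and Theorems 3.1 and 3.3 hold with $r_n+1$ in place of $r_n$.*

PROOF. We use signed permutations wherever permutations were used before. This proves the first assertion, as in Theorem 2.2.

In Proposition 2.1(a), the column $\mathbf 1$ is dropped. So $p=n-r$, and the $\mathbf v_i$ are only required to span $R^p$. Hence $c_r=\max\{0,\binom{n-r+1}2-n\}$ for $r<n$, and $c_r=0$ otherwise. Thus $c_r\ge2$ if and only if $r\le r_n+1$.

For parts (b) and (c), call $\mathbf a$ *even* if it has an even number of negative entries. As $n\ge5$, the functions $a_ia_l$ $(i<l)$ are distinct characters of the group of even vectors, and so they are linearly independent on it. Therefore the $K_{\mathbf a}$ with $\mathbf a$ even span $\mathcal E$, and (b) follows as before. For (c), the vectors equivalent to $\mathbf 1$ form a permutation invariant group under entrywise multiplication. If (c) fails, this group contains some $\mathbf a\ne\pm\mathbf 1$. Multiplying $\mathbf a$ by its image under the transposition of two unequal entries gives a vector with exactly two negative entries. So the group contains all even vectors, which forces $c_r\le1$.

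Lemma 1 and the proof of Theorem 3.1 now apply with $\mathbf a=\mathbf 1$ and without centering. In the proof of Theorem 3.3, take $H=I$, use the orthogonal group in place of the rigid motions, and replace $\mathbf 1_B$ by a sign vector. The sum defining $t^2$ runs over all $i$. For the identity of Step 1, first average $\psi$ over sign changes. The resulting function has expectation $\alpha$ under every absolutely continuous distribution, so its average over the orderings equals $\alpha$ almost everywhere. ∎

## 5 Rank tests based on linear projections and related issues

The proof of Theorem 3.1 shows that the minimizer of $T_r$ recovers the two samples without using their labels. If the appropriate order $r$ is known, as it is in $\mathcal F_d$ where $r=k$, this also gives a test based on ranks of linear projections. Compute the hard margin SVM direction that separates the two sides of the minimizing partition, give it a random sign, and rank the projections of all $n$ observations, breaking ties at random. The direction does not use the labels, so the two-sided Wilcoxon-Mann-Whitney and Kolmogorov-Smirnov statistics have their usual null distributions. Under the alternative, they take their most extreme values with probability tending to 1.

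Our results have some limitations. Condition (B2) requires the factors to be continuous and to act in both populations. Differences in the lengths of the residuals are discarded by design, so the test is not meant for scale alternatives. Finally, although $d$ enters the computation only through $W$, each $T_r(A)$ with $r\ge1$ is a non-convex least squares problem, and all $N$ partitions have to be examined. We have not studied faster algorithms or the power for finite $d$.

## Appendix

We use the following covering bound (Yomdin and Comte, 2004, Chapter 5). If $\mathcal V$ is a semi-algebraic subset of a Euclidean space and has dimension at most $l$, there is a constant $C_{\mathcal V}$ such that, for $0<\varepsilon\le\varrho$, the part of $\mathcal V$ in any ball of radius $\varrho$ can be covered by $C_{\mathcal V}(\varrho/\varepsilon)^l$ balls of radius $\varepsilon$. The constant does not depend on the centre of the ball, and this is what allows factors of arbitrary and unequal strengths.

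**LEMMA 1.** *Let $1\le r\le r_n$, let $B$ be a partition other than $A_0$, and let $M(Z,\boldsymbol\kappa)$ be as in (3). Put*
$$\mathcal S(\varepsilon,\boldsymbol\kappa)=\{Z:\mathrm{dist}(M(Z,\boldsymbol\kappa),\mathcal V_r(B))<\varepsilon\}.$$
*For every bounded Borel set $\mathcal D\subset R^{n\times r}$ and every $\kappa_0>0$,*
$$\sup_{\boldsymbol\kappa\in(0,\kappa_0]^r}|\mathcal S(\varepsilon,\boldsymbol\kappa)\cap\mathcal D|\to0\quad\text{as }\varepsilon\to0 .$$

PROOF. Put $m=\dim\mathcal E-c_r=(n-1)r-\binom r2$. This is the dimension of the set of positive semi-definite matrices of rank at most $r$ with zero row sums. (For matched pairs, the row sums are unrestricted and $m=nr-\binom r2$.) Since $\pi(ZZ')=\pi(HZZ'H)$, the set $\mathcal V=\mathcal V_r(B)$ is semi-algebraic of dimension at most $m+1$. It is a cone, and it is unchanged by adding multiples of $K_B$. We compare it with a family of perturbations of dimension $m+2$.

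Fix $Z_0\in\Omega_r$. By Proposition 2.1, there are $X_1,\ldots,X_m\in R^{n\times r}$ such that the matrices $\pi(Z_0X_l'+X_lZ_0')$, $K_{A_0}$ and $K_B$ are linearly independent. For $\mathbf t\in R^{m+2}$ with $\|\mathbf t\|\le1/2$, put $X=\sum_{l\le m}t_lX_l$, $D_\kappa=\mathrm{diag}(\kappa_j)$, and
$$\Phi_{\mathbf t}(Z)=(1+t_{m+1})^{-1/2}(Z+XD_\kappa),$$
$$\Psi(\mathbf t)=\pi(ZX'+XZ'+XD_\kappa X')+t_{m+1}K_{A_0}+t_{m+2}K_B .$$
Expanding the products gives
$$(1+t_{m+1})\,M(\Phi_{\mathbf t}(Z),\boldsymbol\kappa)+t_{m+2}K_B=M(Z,\boldsymbol\kappa)+\Psi(\mathbf t).\tag{5}$$

At $Z=Z_0$ and $\mathbf t=\mathbf 0$, the derivative of $\Psi$ is an injective linear map that does not depend on $\boldsymbol\kappa$. Elsewhere, the derivative differs from this map by $O(\|Z-Z_0\|+\kappa_0\|\mathbf t\|)$. So there are a ball $\mathcal U_2$ about $Z_0$, a ball $\mathcal T$ about $\mathbf 0$ and $\gamma>0$ such that
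$$\|\Psi(\mathbf t)\|\le1,\qquad\|\Psi(\mathbf t)-\Psi(\tilde{\mathbf t})\|\ge\gamma\|\mathbf t-\tilde{\mathbf t}\|$$
for all $\mathbf t,\tilde{\mathbf t}\in\mathcal T$, $Z\in\mathcal U_2$ and $\boldsymbol\kappa\in(0,\kappa_0]^r$. Let $\mathcal U_1$ be the open ball about $Z_0$ with half the radius of $\mathcal U_2$. After shrinking $\mathcal T$, we also have $\Phi_{\mathbf t}(\mathcal U_2)\supset\mathcal U_1$ for all these $\mathbf t$ and $\boldsymbol\kappa$. The constants $C_1,C_2,C_3$ below do not depend on $Z$, $\boldsymbol\kappa$ or $\varepsilon$.

Let $\varepsilon\le1$ and $Z\in\mathcal U_2$, and write $\mathcal S=\mathcal S(\varepsilon,\boldsymbol\kappa)$. Suppose that $\mathbf t\in\mathcal T$ and $\Phi_{\mathbf t}(Z)\in\mathcal S$. By (5) and the two invariance properties of $\mathcal V$, the point $M(Z,\boldsymbol\kappa)+\Psi(\mathbf t)$ is within $2\varepsilon$ of a point of $\mathcal V$. That point lies in the ball of radius 3 about $M(Z,\boldsymbol\kappa)$. By the covering bound, $\Psi(\mathbf t)$ belongs to one of at most $C_1\varepsilon^{-(m+1)}$ balls of radius $3\varepsilon$. The preimage in $\mathcal T$ of each such ball has diameter at most $6\varepsilon/\gamma$. As $\mathcal T$ has dimension $m+2$,
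$$|\{\mathbf t\in\mathcal T:\Phi_{\mathbf t}(Z)\in\mathcal S\}|\le C_2\varepsilon .$$

On the other hand, $\Phi_{\mathbf t}$ is affine, with Jacobian at most $2^{nr/2}$. So, for each $\mathbf t\in\mathcal T$,
$$|\{Z\in\mathcal U_2:\Phi_{\mathbf t}(Z)\in\mathcal S\}|\ge2^{-nr/2}|\mathcal S\cap\mathcal U_1| .$$
Fubini's theorem now gives $|\mathcal S\cap\mathcal U_1|\le C_3\varepsilon$.

Apart from a set of arbitrarily small measure, $\mathcal D$ is contained in a compact subset of $\Omega_r$. Finitely many balls of the form $\mathcal U_1$ cover that subset, and the lemma follows. ∎

**LEMMA 2.** *Let $\Gamma$ be a $C^1$ map from a neighbourhood of $x_0\in R^p$ into $R^l$, with a surjective derivative at $x_0$. There are a closed ball $\mathcal U$ about $x_0$, which can be taken arbitrarily small, a ball $\mathcal O$ about $\Gamma(x_0)$, and constants $\eta,c>0$ with the following property. If $\widetilde\Gamma$ is within $\eta$ of $\Gamma$ in the $C^1$ norm on $\mathcal U$, then $|\mathcal U\cap\widetilde\Gamma^{-1}(\mathcal S)|\ge c|\mathcal S|$ for every Borel set $\mathcal S\subset\mathcal O$.*

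PROOF. Choose a linear map $L:R^p\to R^{p-l}$ such that $(\Gamma,L)$ has an invertible derivative at $x_0$. If first $\mathcal U$ and then $\eta$ are taken small, the derivative of $(\widetilde\Gamma,L)$ is uniformly close to this fixed matrix on $\mathcal U$. The contraction argument of the inverse function theorem then shows that $(\widetilde\Gamma,L)$ is one-to-one on $\mathcal U$, and that its image contains a fixed product $\mathcal O\times\mathcal O'$ of balls about $\Gamma(x_0)$ and $Lx_0$. Its Jacobian is bounded by a fixed constant. The change of variables formula, applied to $\mathcal S\times\mathcal O'$, gives the result. ∎
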